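# Stay Linear, Pay Anyway: Lower Bounds on Universality Regret for Tree Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Leng, Ghosh and Motani bound the Universality Regret of feature selection in terms of the complexity of the selection model, and conclude that this model should be simple. We show that, in the worst case, no selector escapes the complexity of the *downstream* model. Consider squared loss, $d\ge18$ baseline features, $p\ge2$ candidates, and downstream sums of $T\ge2$ trees with $L$ leaves each, for a total of $k=T(L-1)\ge3$ splits. Every selector that uses $n$ labels has worst-case regret
$$\Omega\Big(\min\Big\{1,\sqrt{(k\log d+\log p)/n}\Big\}\Big).$$
This holds even if the candidates are binary, the covariate distribution is known, and the selector chooses adaptively which points to label. The bound is tight for boosted stumps and whenever $T$ is at most polynomial in $d$. In those cases, choosing between two features takes as many labels, up to a constant, as agnostically learning the ensemble. A second example concerns i.i.d. samples and covers mixtures of stump ensembles and ReLU networks with unrestricted weights. One candidate is perfect for all of them and the others are useless, yet a sample of size sublinear in the model size gives a vanishing advantage over guessing.

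## 1. Introduction

Automated feature engineering relies on the hope that judging a feature is cheaper than learning with it. Leng, Ghosh and Motani [12] formalize the cost of a poor judgment as *Universality Regret*, the downstream gain lost by taking the selected feature instead of the best one. Their Theorem 9 bounds it by the Rademacher complexity of a proxy class plus a mismatch between the proxy and the downstream classes. This motivates their linear selector, LinFE.

Using the downstream class as its own proxy removes the mismatch but incurs the full complexity term. Can some other selector improve on this? Earlier results suggest that it might. The best linear risk in dimension $D$ can be estimated from about $\sqrt D$ samples when the covariance is known [9]. The best error of a union of intervals can be estimated with a number of label queries that does not depend on the number of intervals [5].

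We prove that boosted trees allow no such saving. The argument has three ingredients:

1. **Computation by ties.** We build a regression problem whose optimal ensembles encode the words of an error-correcting code.
2. **Rigidity of the split budget.** An ensemble of any shape that departs from this encoding pays in proportion to the size of the departure.
3. **Candidates as cosets.** Each candidate feature shifts the code. Finding the better candidate requires identifying a hidden coset, and hence reading a constant fraction of $\Theta(k\log d)$ weak signals.

The closest earlier lower bound we know is $\Omega(k/\log k)$, for testing a single decision tree at constant accuracy under an unknown distribution [3]. For ensembles we obtain $\Omega(k\log d/\varepsilon^2)$ at small accuracy $\varepsilon$, with a known distribution and adaptive queries.

**Related Work.** Appendix A compares the results in more detail and credits the ideas we borrow.

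## 2. Theoretical Limits for Arbitrary Selectors

### 2.1. Universality Regret for Tree Ensembles

A *problem* consists of a law of $(X,Y)$ with $|Y|\le1$, a baseline set $B$ of $d$ features, and candidates $g_1,\dots,g_p$. Every feature is a real function of the raw input $X$.

**Definition 1 (Gain and Regret, after [12]).** *For a model class $\mathcal H$ and a feature set $S$, let $R_{\mathcal H}(S)=\inf_{h\in\mathcal H}\mathbb E(Y-h(S))^2$. The gain of $g$ is $\Delta(g,\mathcal H)=R_{\mathcal H}(B)-R_{\mathcal H}(B\cup\{g\})$. For a distribution $\mathcal D$ over classes, the Universality Regret of a choice $\hat g$ is*
$$\mathcal R_{univ}(\hat g)=\mathbb E_{\mathcal H\sim\mathcal D}\Big[\max_j\Delta(g_j,\mathcal H)-\Delta(\hat g,\mathcal H)\Big].$$

**Definition 2 (Passive and Active Selectors).** *A passive selector is any randomized rule that chooses a candidate from $n$ i.i.d. labeled examples. An active selector knows the law of $X$ and all the feature maps. It adaptively queries $n$ inputs $x$ and receives a fresh draw of $Y\mid X=x$ for each.*

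Active selectors can simulate passive ones, which include all the proxy-based selectors of [12].

**Definition 3 (Ensemble Classes).** *Trees use axis-parallel threshold splits, and an ensemble predicts the sum of its trees clipped to $[-1,1]$. With $k=T(L-1)$, define $\mathcal E_{T,L}\subseteq\mathcal A_{T,L}\subseteq\mathcal F_k$ as follows.*

- *$\mathcal F_k$ contains all ensembles with at most $k$ splits in total.*
- *$\mathcal A_{T,L}$ contains the ensembles of $T$ trees with at most $L$ leaves each.*
- *$\mathcal E_{T,L}$ further requires depth at most $\lceil\log_2L\rceil$ and leaf values in $[-1,1]$.*

**Theorem 4 (Regret and Downstream Complexity).** *There is an absolute constant $c>0$ with the following property. Let $T,L,p\ge2$, $k=T(L-1)\ge3$, $d\ge18$ and $n\ge1$. Let $\mathcal D$ be any distribution over classes with $\mathcal E_{T,L}\subseteq\mathcal H\subseteq\mathcal F_k$. For every active selector there is a problem with binary candidates and $Y\in\{\pm1\}$ on which, with probability at least $1/4$,*
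$$\mathcal R_{univ}(\hat g)\ \ge\ c\,\min\left\{1,\sqrt{\frac{k\log d+\log p}{n}}\right\}.\tag{1}$$

A standard counting argument gives the corresponding upper bound.

**Proposition 5 (The Downstream Class as Its Own Proxy).** *Let $d,p\ge2$ and let $\mathcal D$ be concentrated on one class $\mathcal H\subseteq\mathcal A_{T,L}$. The passive selector that maximizes the empirical gain of $\mathcal H$ satisfies, on every problem,*
$$\mathbb E\,\mathcal R_{univ}(\hat g)=O\left(\sqrt{\frac{k\log(dT)+\log p}{n}}\right).$$
*For $L=2$, the factor $\log(dT)$ can be replaced by $\log d$.*

**Remark 6 (No Cheaper Proxy).** Fix a class between $\mathcal E_{T,L}$ and $\mathcal A_{T,L}$, and suppose $L=2$ or $T\le d^{O(1)}$. Then (1) is the minimax rate, and it is attained by setting $\mathcal H_F=\mathcal H_D$ in [12, Theorem 9]. No other proxy improves the worst-case rate, and neither does debiasing, cross-validation or unlabeled data. With two candidates, a small regret $\varepsilon$ requires $\Theta(k\log d/\varepsilon^2)$ labels. That order of labels already suffices to learn the ensemble to excess risk $\varepsilon$.

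### 2.2. Feature Gain Accuracy and Symbolic Candidates

Theorem 3 of [12] bounds the error of a plug-in gain estimate by a Rademacher complexity. For ensembles, every estimator incurs an error of this kind.

**Corollary 7 (Gain Estimation).** *Let $T,L,d,\mathcal H$ be as in Theorem 4. Every estimator of $\Delta(g,\mathcal H)$ that uses $n$ active queries has worst-case expected absolute error $\Omega(\min\{1,\sqrt{k\log d/n}\})$.*

The hard candidates can also be taken from LinFE's own grammar, at depth one.

**Corollary 8 (Engineered Candidates).** *For $p=2$ and $d\ge21$, Theorem 4 holds with a smaller absolute constant when each candidate is the difference of two baseline features.*

### 2.3. Regret Across Model Families

The constant in Theorem 4 is very small. The next example has regret close to the whole variance of $Y$, and it includes neural networks.

**Definition 9 (Expressive Classes).** *A class is $m$-expressive if it contains all sums of $4m$ stumps, or all ReLU networks with one hidden layer of $2m$ units. Weights are unrestricted, and outputs may be clipped to $[-1,1]$.*

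**Theorem 10 (A Universal Feature That Cannot Be Found).** *Let $d=2$, $p\ge2$, and let $\mathcal D$ be any distribution over $m$-expressive classes. For every passive selector there is a problem with $Y\in\{\pm1\}$ in which one candidate has gain $1$ for all these classes, the others have gain $0$, and*
$$\mathbb E\,\mathcal R_{univ}(\hat g)\ \ge\ 1-\frac1p-\frac{3n}{m}.\tag{2}$$

Here all downstream families agree on the best feature, so none of the regret comes from their diversity.

## 3. The Hard Instance: Methods

The construction for Theorem 4 is summarized below. Appendix B specifies it, and Appendix C contains the proofs.

1. **Parity system.** Take $M=\Theta(k\log d)$ clauses, each a product of three hidden signs, such that any small constant fraction of them are independent.
2. **Gadgets.** Create $k$ groups of data points, each of which needs a split of its own. The choice of column for that split stores $\Theta(\log d)$ bits.
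3. **Consistency.** Some gadgets store variables and others store clauses. Additional data points have zero error only when the stored bits agree.
4. **Candidates.** The candidate column fixes one further sign in every clause, and so selects a coset of the code.
5. **Weak signals.** Perturb the label means by $\varepsilon$ in the direction of a random word from one coset. The corresponding candidate becomes better by $\Omega(\varepsilon)$, but identifying it takes $\Omega(M/\varepsilon^2)$ labels.

## 4. Scope

These are worst-case results, and they do not contradict the benchmark findings of [12]. Theorem 4 does not cover a single tree or fewer than 18 baseline features. When $L\ge3$ and $T$ is superpolynomial in $d$, our bounds differ by a factor of at most $O(\sqrt{\log(dT)/\log d})$. We leave these cases open.

## Appendix A. Related Work

**Evaluating Without Learning.** Kong and Valiant [9] estimate the best linear risk from a sample of size sublinear in the dimension, under moment and covariance assumptions. Blum and Hu [5] treat unions of intervals with label queries. Blanc et al. [4] estimate the error of top-down tree heuristics with polylogarithmically many labels, for monotone targets under the uniform distribution. Corollary 7 rules out a general analogue for the best risk of a tree ensemble.

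**Testing Versus Learning.** Blais, Ferreira Pinto and Harms [3] reduce from support-size estimation to obtain bounds of the form $\Omega(\mathrm{VC}/\log\mathrm{VC})$ for several classes, and $\Omega(k/\log k)$ for size-$k$ trees. Their method also gives bounds for tolerant testing with queries. It relies on an unknown covariate distribution and inherently loses a logarithm, a gap discussed in [7]. Their tree bound concerns single Boolean trees, so ours does not formally contain it. We know of no earlier bound that matches the learning rate for tree ensembles.

**Ill-Conditioned Designs.** Kong and Valiant [9] also prove that, with arbitrary unknown covariance, detecting a linear signal takes a sample of size linear in the dimension. Theorem 10 uses the same masking idea, with only three columns visible to the downstream model.

**Borrowed Techniques.** Sparse parity systems whose small subsystems are independent are a standard source of property-testing lower bounds [2, 6], and Lemma 11 is a version of that construction. The use of tied minimizers to force slow rates under squared loss goes back to [11]. The new step is Lemma 13, supported by Lemma 12: the optimal risk of a tree ensemble computes the value of a parity system, to first order in the signal strength.

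## Appendix B. Extended Construction and Theoretical Details

Put
$$k_c=(L-1)\lfloor T/2\rfloor,\qquad k_v=(L-1)\lceil T/2\rceil.$$
Then $k_c+k_v=k$, $k_c\ge k/3$ and $k_v\ge\max\{2,k_c\}$. Let $q\ge1$ be the largest integer with $16^q+2^q\le d$, so that $q\ge(\log_2d)/9$. Set
$$M=qk_c,\quad N=\lfloor M/2\rfloor,\quad \delta=600^{-2},\quad W=1000,\quad \beta=1+\frac1{2W}.$$
This appendix assumes $M\ge2$. The case $M=1$ is handled in the proof of Theorem 4.

### B.1. The Parity System

Sign vectors are multiplied coordinatewise.

**Lemma 11 (Locally Uniform Parities).** *There is a map $C:\{\pm1\}^N\to\{\pm1\}^M$ of the form $C(z)_e=z_{e(1)}z_{e(2)}z_{e(3)}$ such that:*

*(a) each variable occurs in at most $400$ clauses $e$;*

*(b) for uniform $z$, any set of at most $\delta M$ coordinates of $C(z)$ is uniformly distributed;*

*(c) some $\tau^*\in\{\pm1\}^M$ has $\operatorname{val}(\tau^*)\le4/5$, where $\operatorname{val}(w)=\max_z\frac1M\sum_ew_eC(z)_e$.*

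### B.2. Gadgets and Columns

There are two *sides*.

The *clause side* has gadgets $1,\dots,k_c$, each holding $q$ clauses. A *state* of such a gadget is a vector $s\in\{\pm1\}^{4q}$, listing signs $s_{e,0},\dots,s_{e,3}$ for each of its clauses $e$. Write $y_e=s_{e,0}s_{e,1}s_{e,2}s_{e,3}$.

The *variable side* has gadgets $1,\dots,k_v$. Each of the first $k_v-1$ has $q$ slots for variables, and its states are the vectors in $\{\pm1\}^q$. All $N$ variables fit, since $q(k_v-1)\ge M/2$. The last gadget has a single state.

A *port* of a gadget is a function $\pi$ from its states to $\{\pm1\}$. Examples are the constants $\pm1$, the coordinates, and $\pm y_e$. A *site* is a pair $(i,\pi)$ of a gadget and a port. A *cell* is a pair of sites, one from each side. On a side with $K$ gadgets, the two *extreme sites* are
$$\mathrm{lo}=(1,+1),\qquad \mathrm{hi}=(K,(-1)^K).$$

Each cell has a feature vector. The clause side contributes one baseline column for each $s\in\{\pm1\}^{4q}$, and the variable side contributes one for each $s\in\{\pm1\}^q$. Column $s$ depends only on the site from its own side, and at $(i,\pi)$ it equals
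$$4i+(-1)^i\pi(s).$$
The exception is the last variable-side gadget, where all baseline columns of that side equal $4k_v$. Constant columns pad the baseline to size $d$.

The *candidate column* equals $1$ when the variable-side site is hi, and $0$ otherwise. We count it as a variable-side column.

A split *belongs to* gadget $i$ of its side if it separates $(i,+1)$ from $(i,-1)$. The following facts are immediate from the column values.

- **(S1)** A split that is not constant on all cells separates lo from hi on its side.
- **(S2)** A split that does not belong to gadget $i$ of its side is constant on the sites of $i$.
- **(S3)** A split that belongs to $i$ sends all earlier gadgets left and all later gadgets right. For some state $s$, it sends $(i,\pi)$ right exactly when $\pi(s)=(-1)^i$. Every state of $i$ arises in this way.

### B.3. Rows and Labels

Fix $\sigma,\tau\in\{\pm1\}^M$ and $0<\varepsilon\le1/16$. We list finitely many rows $x$, each with a cell, a value $\mu(x)$ and a weight $w(x)$. An entry containing $\pm$ stands for two rows.

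| Type | Cell | $\mu(x)$ | $w(x)$ |
|---|---|---|---|
| anchor | $(i,\pm1)$ with $o$ | $[o]\pm\beta_i$ | $W/2$ |
| probe | $(i,\pm y_e)$ with lo | $1\pm\varepsilon\sigma_e$ | $1/(2q)$ |
| link | $(i,\pm s_{e,a})$ with $(j,\mp z_{e(a)})$ | $0$ | $1/(2q)$ |
| pin | $(i,s_{e,0})$ with $(k_v,-\tau_e)$ | $0$ | $1/(2q)$ |
| reference | $(i,\pm1)$ with $(k_v,\mp1)$ | $0$ | $1/(2q)$ |

Anchors are listed for every gadget $i$ on either side and both extreme sites $o$ of the opposite side. Here $[o]$ is the constant port of $o$. We set $\beta_i=\beta$ on the clause side and $\beta_i=1$ on the variable side.

The other rows are listed for every clause $e$, with $i$ the gadget holding it. Links are listed for $a=1,2,3$, with $j$ the gadget holding variable $e(a)$. The total weight is $Z=2Wk+\frac{11}2k_c\le2006k$.

Let $X$ be a row drawn with probability $w(x)/Z$, and let $Y\in\{\pm1\}$ have conditional mean $\mu(X)/8$. Note that $|\mu|\le3$. The vector $\sigma$ affects only the label law. The vector $\tau$ affects only the candidate column, which we denote by $g_\tau$.

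Write an ensemble as the clipping of $f/8$, where $f$ is a sum of trees. Let $\bar f$ be $f$ clipped to $[-8,8]$. The risk of the ensemble on $B\cup\{g_\tau\}$ is
$$\mathbb E\operatorname{Var}(Y\mid X)+\frac{\Lambda(f)}{64Z},\qquad \Lambda(f)=\sum_xw(x)\big(\bar f(x)-\mu(x)\big)^2.\tag{S.1}$$

### B.4. Tests and Rigidity

A *test* is a pair of rows $x^+,x^-$ of equal weight. Each $\pm$ pair of anchors, probes or links is a test. Each pin row also forms a test with the reference row of its clause that has the same variable-side site. These tests are disjoint.

The *weight* $w$ of a test is the sum of its two row weights. Its *reading* is $\rho=(f(x^+)-f(x^-))/2$, and its *target* is $t=(\mu(x^+)-\mu(x^-))/2$. The test contributes at least
$$w\min\{(\rho-t)^2,12\}\tag{S.2}$$
to $\Lambda(f)$. Indeed, if neither row is clipped, it contributes at least $w(\rho-t)^2$. Otherwise one row has error at least $5$.

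Call a gadget *broken* if one of its two anchor tests has reading zero. Call gadget $i$ *clean* if it is not broken and there are a state $s_i$ and a number $J_i$ such that
$$f((i,\pi),o)-f((i,\pi'),o)=J_i\big(\pi(s_i)-\pi'(s_i)\big)\tag{S.3}$$
for all ports $\pi,\pi'$ and **all** sites $o$ of the opposite side.

**Lemma 12 (Rigidity of the Split Budget).** *If $f$ has at most $k$ splits and $b$ gadgets are broken, then at most $6b$ gadgets are not clean.*

**Lemma 13 (Optimal Risk Computes the Parity Value).** *Every sum of trees $f$ with at most $k$ splits satisfies*
$$\Lambda(f)\ge k_c\big(\beta-2\varepsilon\operatorname{val}(\sigma\tau)\big).$$
*Some $f$ whose ensemble lies in $\mathcal E_{T,L}$ satisfies*
$$\Lambda(f)= k_c\big(\beta-2\varepsilon\operatorname{val}(\sigma\tau)+\varepsilon^2\big).$$

## Appendix C. Proofs

**Proof [Lemma 11]**

Draw $2M$ clauses by filling their $6M$ slots independently and uniformly from the $N\ge M/3$ variables. The variable in a given slot occurs at most $1+6M/N\le19$ times on average. Call a clause heavy if one of its variables occurs more than $400$ times. A clause is heavy with probability at most $57/400$, so more than half are heavy with probability at most $57/200$.

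A product of $j$ clauses is constant only if its $3j$ slots can be matched into pairs holding equal variables. This has probability at most $(3j/N)^{3j/2}$. The probability that it happens for some nonempty set of at most $\delta M$ clauses is at most
$$\sum_{1\le j\le\delta M}\Big(\frac{2\mathrm eM}{j}\Big)^j\Big(\frac{9j}{M}\Big)^{3j/2}\le\sum_{j\ge1}\big(54\mathrm e\sqrt\delta\big)^j\le\frac13.$$
Choose an outcome that avoids both bad events, and keep $M$ clauses that are not heavy. This gives (a). Every nonempty product of at most $\delta M$ kept clauses has mean zero, which gives (b).

For (c), let $H$ be the binary entropy. At most $2^N2^{H(1/10)M}<2^M$ words lie within Hamming distance $M/10$ of the image of $C$. Take $\tau^*$ to be any other word. ■

**Proof [Lemma 12]**

**1. Counting Splits.** Remove every split that is constant on all cells, keeping the subtree that the cells enter. This preserves $f$ on cells.

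If a gadget is not broken, the two cells of each of its anchor tests part at some node, and that node belongs to the gadget. If an unbroken gadget has exactly one node belonging to it, call that node its *key*. Call all nodes that are not keys *extra*.

Suppose $b'$ unbroken gadgets have two or more nodes. Then there are $k-b-b'$ keys, and hence at most $b+b'$ extra nodes. By (S3), a node belongs to at most one gadget, so there are at least $2b'$ extra nodes. Thus $b'\le b$. It follows that at most $2b$ gadgets have no key, and at most $2b$ nodes are extra.

**2. Paths Through a Key.** The key of gadget $i$ is reached both by a cell whose opposite site is lo and by one whose opposite site is hi. By (S1), it has no ancestor from the opposite side. By (S2), every cell with a site in $i$ therefore reaches the key.

Among these cells, those entering a given child of the key follow a common path until they meet a leaf or a node from the opposite side. Suppose both paths end in leaves. By (S3), this tree then outputs a constant plus $J_i\pi(s_i)$ on $((i,\pi),o)$, for some $J_i$ and $s_i$, whatever $o$ is. No other tree has a node belonging to $i$, so its output does not depend on $\pi$. Hence $i$ is clean.

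**3. Charging the Remaining Gadgets.** Otherwise, charge $i$ to the opposite-side node $\nu$ at which one of the paths ends. This node has an ancestor from a side other than its own, so it is extra by Step 2.

No node is charged three times. If $i<i'<i''$ all charged $\nu$, then the key of $i'$ would be an ancestor of $\nu$, and cells from both $i$ and $i''$ would reach $\nu$. But by (S3), that key sends these cells to different children.

So at most $2b+2\cdot2b=6b$ gadgets are not clean. ■

**Proof [Lemma 13]**

**1. An Ensemble for Each Assignment.** Given $z$, choose the variable-side states according to $z$. Choose the clause-side states by $s_{e,a}=z_{e(a)}$ for $a=1,2,3$, and $s_{e,0}=\tau_e$. Then $y_e=\tau_eC(z)_e$.

For each gadget, take a split that realizes its state $s_i$ as in (S3). On each side, the function
$$1+\sum_{i}2(-1)^i\,\mathbf 1\{\text{the site goes right at split }i\}$$
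equals $\pi(s_i)$ at every site $(i,\pi)$. Let $f$ be the sum of these two functions.

The chosen splits on each side are nested on sites. Each block of $L-1$ consecutive terms is therefore computed, on all cells, by a balanced search tree with $L$ leaves and leaf values in $\{0,\pm2\}$. Absorb the constant $1$ into one tree on each side. After division by $8$, we obtain an ensemble in $\mathcal E_{T,L}$.

This $f$ has zero error on links, pins, references and variable-side anchors. For a clause-side gadget, put $\omega_i=\frac1q\sum_{e\in i}\sigma_ey_e(s_i)$. Its anchors and probes contribute
$$2W(1-\beta)^2+1-2\varepsilon\omega_i+\varepsilon^2=\beta-2\varepsilon\omega_i+\varepsilon^2.$$
Summing over $i$ and optimizing $z$ proves the second claim.

**2. The Cost of Bad Gadgets.** Now let $f$ be any sum of trees with at most $k$ splits. Fix $s_i$ and $J_i$ for each clean gadget. Call a gadget *good* if it is clean and $|J_i-1|\le1/2$. Let $\kappa$ gadgets fail to be good.

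By (S.2), the anchors of a broken gadget cost at least $W$. Both anchor tests of a clean gadget have reading $J_i$. If it is not good, they cost at least $2W(0.49)^2\ge W/6$. By Lemma 12, the anchors of the gadgets that are not good therefore cost at least $W\kappa/6$ in total.

**3. The Cost of Good Gadgets.** Consider a good clause-side gadget, and define $\omega_i$ as in Step 1. Its probe tests have readings $J_iy_e(s_i)$. The cap in (S.2) is inactive on its anchors and probes, so they cost at least
$$\begin{aligned}&2W(J_i-\beta)^2+J_i^2-2\varepsilon J_i\omega_i+\varepsilon^2\\&\quad=\beta-2\varepsilon\omega_i+(2W+1)(J_i-1)^2-2\varepsilon\omega_i(J_i-1)+\varepsilon^2\\&\quad\ge\beta-2\varepsilon\omega_i,\end{aligned}$$
where we used $|\omega_i|\le1$.

**4. Decoding an Assignment.** Read $z$ from the states of the good variable-side gadgets, and fill in the remaining variables arbitrarily. Call a clause *sound* if its gadget and the gadgets of its three variables are good. By Lemma 11(a), at most $400q\kappa$ clauses are not sound.

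For a sound clause, (S.3) shows that the link readings are $J_is_{e,a}-J_jz_{e(a)}$ and the pin reading is $J_i(s_{e,0}-\tau_e)/2$. The latter needs no assumption on the last variable-side gadget, because both rows of the pin test have the same site there. All these targets are zero.

Let $V$ be the number of sound clauses with $s_{e,0}\ne\tau_e$ or with some $s_{e,a}\ne z_{e(a)}$. Each has a link or pin reading of magnitude at least $1/2$, and so costs at least $1/(4q)$. Every other sound clause has $y_e=\tau_eC(z)_e$. Summing over the good clause-side gadgets gives
$$\sum_i\omega_i\le k_c\operatorname{val}(\sigma\tau)+\frac2q(400q\kappa+V).$$

**5. Summing the Costs.** Steps 2–4 count disjoint tests. Since $\beta\le2$,
$$\Lambda(f)\ge k_c\big(\beta-2\varepsilon\operatorname{val}(\sigma\tau)\big)+\Big(\frac W6-2-1600\varepsilon\Big)\kappa+\Big(\frac14-4\varepsilon\Big)\frac Vq.$$
Both coefficients are nonnegative because $\varepsilon\le1/16$. ■

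**Proof [Theorem 4]**

We use the following consequence of $\mathrm{KL}\le\chi^2$. For two laws on $\{\pm1\}$ with means $a,a'\in[-\frac12,\frac12]$,
$$\mathrm{KL}\le\tfrac43(a-a')^2.\tag{S.4}$$

**1. Two Candidates.** Assume first that $M\ge2$. Use the construction of Appendix B with
$$\varepsilon=\min\Big\{\frac1{16},\ \frac\delta8\sqrt{\frac{\delta M}{2n}}\Big\}.$$
Let $\tau^1$ be the all-ones vector and let $\tau^2=\tau^*$. The candidates are $g_{\tau^1}$ and $g_{\tau^2}$, with copies added if $p>2$. Draw $\theta\in\{1,2\}$ and $z\in\{\pm1\}^N$ independently and uniformly, and set $\sigma=\tau^\theta C(z)$. The law of $X$ and the feature maps do not depend on $(\theta,z)$.

The image of $C$ is a group. Hence $\operatorname{val}(\sigma\tau^\theta)=1$, while $\operatorname{val}(\sigma\tau^{3-\theta})=\operatorname{val}(\tau^*)\le4/5$. By Lemma 13 and (S.1),
$$R_{\mathcal F_k}(B\cup\{g_{\tau^{3-\theta}}\})-R_{\mathcal E_{T,L}}(B\cup\{g_{\tau^\theta}\})\ge\frac{k_c(2\varepsilon/5-\varepsilon^2)}{64Z}\ge\frac{\varepsilon}{9\cdot64\cdot2006}.\tag{S.5}$$
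A wrong choice incurs at least this regret for every class between $\mathcal E_{T,L}$ and $\mathcal F_k$.

**2. Simulating the Selector.** We answer the selector's queries while reading few coordinates of $\sigma$. Only the two probe rows of clause $e$ have labels that depend on $\sigma_e$.

Let $n_0=\lfloor2n/(\delta M)\rfloor$. For each clause, prepare a buffer with $n_0$ labels for each of its probe rows. Let $Q_\pm$ be the law of the buffer when $\sigma_e=\pm1$. By (S.4) and Pinsker's inequality,
$$\mathrm{TV}(Q_+,Q_-)\le\varepsilon\sqrt{n_0}\le\delta/8.$$
Thus $Q_\pm=(1-\delta/8)Q_0+(\delta/8)Q'_\pm$ for some laws $Q_0$ and $Q'_\pm$. We can generate each buffer by tossing an independent coin and reading $\sigma_e$ only with probability $\delta/8$.

Answer probe queries from the buffers. If a probe row is queried more than $n_0$ times, read its $\sigma_e$ and generate further labels directly. This happens for at most $n/(n_0+1)<\delta M/2$ clauses. The simulation reproduces the law of the selector's output exactly.

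**3. The Coset Stays Hidden.** By Markov's inequality, with probability at least $3/4$ the coins call for at most $\delta M/2$ reads. This event is independent of $(\theta,z)$, and on it at most $\delta M$ coordinates are read in total.

By Lemma 11(b), each newly read coordinate is then uniform given the earlier ones, for either value of $\theta$. So on this event the output is independent of $\theta$. The selector therefore errs with probability at least $3/8$ on average over $(\theta,z)$, and hence for some fixed $(\theta,z)$. Since $M\ge k(\log_2d)/27$, inequality (S.5) gives regret $\Omega(\min\{1,\sqrt{k\log d/n}\})$.

**4. Many Candidates.** For the $\log p$ term we use a separate problem with a constant baseline. Let $U$ be a uniform sign, and let $\xi_1,\dots,\xi_p$ be independent signs of mean $1/2$, independent of $U$. Put $X=(U,\xi)$ and $g_i=U\xi_i$. Under hypothesis $j$, let
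$$\mathbb E[Y\mid X]=U/4+\varepsilon'g_j,\qquad\varepsilon'=\min\Big\{\frac14,\frac15\sqrt{\frac{\ln p}n}\Big\}.$$
The best predictor from $g_i$ is the stump $g_i\,\mathbb E[Yg_i]$. Its gain is $(1/8+\varepsilon')^2$ for $i=j$ and $(1/8+\varepsilon'/4)^2$ otherwise. The difference is at least $3\varepsilon'/16$.

By (S.4) and the chain rule, the transcripts under any two hypotheses have divergence at most $\frac{16}3n\varepsilon'^2\le\frac14\ln p$. So the selector errs with probability at least $1/4$ under some hypothesis. This follows from Fano's inequality for $p\ge4$, and from Pinsker's inequality applied to two hypotheses for $p\le3$.

Taking the larger of the two lower bounds proves (1). If $M=1$, then $k\log d=O(1)$ and Step 4 alone suffices. ■

**Proof [Proposition 5]**

We bound the pseudo-dimension by counting partitions, as is usual for trees [10]. Fix $m=k\zeta$ points in $\mathbb R^{d+1}$, with $\zeta\ge2$. Pad each tree to exactly $L$ leaves, allowing empty ones. The partition induced by a tree is determined by its shape, its split columns and the number of points in each leaf. The $T$ trees therefore induce at most
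$$\Big[(4(d+1))^{L-1}\tbinom{m+L-1}{L-1}\Big]^T\le\big(4\mathrm e(d+1)(\zeta T+1)\big)^k$$
tuples of partitions.

Given the partitions, the sum is linear in at most $2k$ leaf values. By Sauer's lemma, it realizes at most $(\mathrm e\zeta/2)^{2k}$ patterns against fixed thresholds. Shattering thus requires
$$2^\zeta\le4\mathrm e(d+1)(\zeta T+1)(\mathrm e\zeta/2)^2,$$
which gives $\zeta=O(\log(dT))$.

For stumps, only the multiset of splits matters. There are at most $\binom{(d+1)(m+1)+k}{k}\le(O(d\zeta))^k$ such multisets, which gives $\zeta=O(\log d)$. Clipping does not increase the pseudo-dimension.

For a $[-1,1]$-valued class of pseudo-dimension at most $V\ge1$, the expected uniform deviation between empirical and true squared risk is $O(\sqrt{V/n})$. This is the standard consequence of chaining and Haussler's packing bound [1, 8]. By McDiarmid's inequality and a union bound, maximizing over $p$ candidates adds $O(\sqrt{\log p/n})$. The regret is at most twice this maximal deviation. ■

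**Proof [Corollary 7]**

Take $p=2$, run the estimator on each candidate, and choose the larger estimate. This selector uses $2n$ queries, and its regret is at most the sum of the two estimation errors. Apply Theorem 4. ■

**Proof [Corollary 8]**

Take the problems from Theorem 4 with $d-3$ baseline columns, and code both candidates in $\{0,1\}$. Let $r$ be uniform on $[0,K]$ and independent of $(X,Y)$. Append the baseline columns $r$, $r+g_1$ and $r+g_2$. Each candidate is now a difference of baseline columns, and queries reveal no more than before.

Fix an ensemble with at most $k$ splits. Outside a set of values of $r$ of probability at most $k/K$, the outcome of every split on a new column is determined by $r$ alone. Given such an $r$, the ensemble acts as a member of $\mathcal F_k$ on the old columns. So the new columns lower the $\mathcal F_k$-risk of the wrong candidate by at most $4k/K$. They do not raise the $\mathcal E_{T,L}$-risk of the right one. For large $K$, at least half of the gap remains. ■

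**Proof [Theorem 10]**

**1. The Problems.** Let the baseline columns $A,A'$ be uniform on $\{1,\dots,m\}$ and let $Y$ be a uniform sign, all independent. Draw tables $u_i,v_i:\{1,\dots,m\}\to\{1,\dots,m\}$ with independent uniform entries. Under hypothesis $j$, the candidate columns are
$$g_i=u_i(A)+v_i(A')+Y\,\mathbf 1\{i=j\}.$$
The raw input is $X=(A,A',g_1,\dots,g_p)$, and the tables are hidden parameters of its law.

For fixed tables and $i\ne j$, the triple $(A,A',g_i)$ is independent of $Y$, so $g_i$ has gain $0$. On the other hand, $Y=g_j-u_j(A)-v_j(A')$, with $g_j\in\{1,\dots,2m+1\}$. This function is computed by $4m-2$ stumps, and also by $2m-1$ ReLU units through piecewise linear interpolation. So $g_j$ has gain $1$.

**2. Absorbing the Labels.** Let $P_j$ be the law of the sample, averaged over the tables. Let $P_0$ be the corresponding law when $Y$ is added to no candidate. Condition on the $n$ triples $(A,A',Y)$, and view the pairs $(A,A')$ as the edges of a bipartite multigraph.

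Suppose this graph is a forest, and root each component. There is an integer function $\phi$ on the vertices, zero at the roots, with $\phi(A)+\phi(A')=Y$ on every edge. At each vertex, $|\phi|$ is at most the depth. Hence $\sum|\phi|$ is at most the number of paths in the forest.

Adding the labels to $g_j$ has the same effect on the sample as shifting the tables $(u_j,v_j)$ by $\phi$. That shift changes their law by at most $\sum|\phi|/m$ in total variation.

**3. Counting Paths and Cycles.** Put $\alpha=n/m$. We may assume $\alpha\le1/2$, since otherwise (2) is trivial. The expected number of paths with $r$ edges is at most $m\alpha^r$. The expected number of cycles with $2r$ edges, including parallel pairs, is at most $\alpha^{2r}$. Therefore
$$\mathrm{TV}(P_j,P_0)\le\sum_{r\ge1}\alpha^r+\sum_{r\ge1}\alpha^{2r}\le3\alpha.$$
Averaged over a uniform $j$ and the tables, any selector chooses $g_j$ with probability at most $1/p+3\alpha$. The same bound then holds for some fixed $j$ and tables, which proves (2). ■
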